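# Nearly Tight Key Capacity Bounds for PUF-Based Tamper Protection against Analog Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tamper protection foil derives a key from a Physical Unclonable Function (PUF) that an attacker must partly destroy before reading it. Maringer and Hiller modelled such a foil by independent Gaussian cells with Gaussian measurement noise and independent random erasures. For the analog attacker, who reads some cells without noise, their tabulated bounds on the key capacity at their main parameters are 0.613 and 0.738 bit per cell. We prove a new converse for this model that holds for every quantizer and every kind of helper data. We also show that a modification of their scheme comes within $0.02+0.23/(1+\mathrm{SNR})$ bit of this converse, at every signal-to-noise ratio (SNR) and all erasure probabilities, if the number of quantization levels is unrestricted. At their main parameters the capacity lies between 0.650 and 0.656 bit per cell. For these parameters, 128 bit security and error probability $10^{-6}$, every scheme needs more than 900 cells against the analog attacker, and 1274 cells suffice. For 3 bit quantization and the digital attacker we raise their converse from 459 to 986 cells.

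## 1 Introduction

A foil PUF encloses a circuit board in a mesh of electrodes whose capacitances determine a cryptographic key [IOK+18]. Drilling through the foil destroys some of these capacitances. Public helper data lets the device correct its measurement noise, but it must not let an attacker make up for the destroyed cells. The designer therefore needs to know how many key bits a cell can carry.

Maringer and Hiller [MH25] studied this question for two attackers. The *digital attacker* destroys a fraction $p_d$ of the cells and taps the device's quantized measurement of the others. The *analog attacker* then enlarges the damage to a fraction $p_a$ and measures the remaining cells exactly. They obtained a capacity formula for the digital attacker. For the analog attacker their bounds do not meet, and they point out that their finite length converse does not depend on $p_a$.

In this work we close most of that gap. The analog attacker can simulate any noise she likes on the cells she knows exactly. Suppose that she simulates unusually small noise there, while the cells she knows nothing about carry unusually large noise. For a suitable pair of noise distributions the mixture is exactly Gaussian, so the device's decoder still succeeds. Hence the key can be no longer than the information that the unknown cells convey under the *large* noise.

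### 1.1 Related Works

The model, and the results we improve, are those of [MH25]. For finite alphabets, the one-way secret key capacity was characterized in [AC93] by an optimization over two auxiliary random variables. Formulas with auxiliary variables are also known for discrete wiretap channels in which the eavesdropper sees some inputs exactly [GCP16, NY18]. These works do not evaluate the optimization for Gaussian cells. The related trade-off between the information before and after a Gaussian channel is studied in [CPW18], and under an entropy constraint in [GST26]. We know of no earlier explicit converse for the foil that depends on $p_a$.

Several of our tools are established. Strengthening the legitimate receiver until the eavesdropper is degraded is known as channel enhancement [LS09]. Splitting a density into a minorant and a remainder is Doeblin's classical device. The testing step of our converse is a variant of the conditional independence testing bound [TW15, HTW16]; see also [YSP19]. Helper data that reveals the response modulo a step size goes back to [LT03], and coset coding against erasures to [OW84]. What we add is the particular enhancement, its evaluation, and the proof that it is nearly tight.

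### 1.2 Main Results

All results concern independent Gaussian cells, Gaussian noise and independent random erasures, as specified in Section 4. We obtain:

- A strong converse for the analog attacker that depends on $p_a$ and covers all helper data algorithms (Theorem 2)
- An achievable rate within the architecture of [MH25] that approaches this converse to within $0.02+0.23/(1+\mathrm{SNR})$ bit per cell as the quantization becomes fine (Theorems 3 and 4)
- The key capacity per destroyed cell up to a vanishing error, when $p_d/(1-p_a)\to0$ and the SNR grows fast enough (Corollary 1)
- Non-asymptotic bounds on the number of cells for 128 bit security at the main parameters of [MH25], which differ by less than 7% for 2 bit quantization (Theorems 5 and 6)

We do not determine the capacity exactly.

### 1.3 Outline

Section 2 recalls the known bounds and Section 3 collects notation and standard tools. Section 4 defines the model. Section 5 proves the capacity bounds, and Section 6 treats finite lengths. Section 7 concludes with open problems. Two analytic estimates are proved in Appendix A.

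## 2 State of the Art

In the helper data algorithm (HDA) of [MH25], each cell is quantized at enrollment to a $q$-ary symbol $S$, and zero leakage helper data $W$ is published. At reconstruction the device forms an estimate $\widetilde S$. Errors are corrected by a wiretap code whose offset from $S^n$ is public. The largest key rate against the analog attacker, over all $q$-level input quantizers and all codes, is denoted by $C^q_{key,ana}$.

**Theorem 1** ([MH25, Section 6]). *With both maxima taken over $q$-level input quantizers,*
$$\max\Big[(1-p_a+p_d)\,I(S;\widetilde S|W)-(1-p_a)H(S)\Big]\;\le\; C^q_{key,ana}\;\le\;\max\; p_d\, I(S;\widetilde S|W).$$

The upper bound is the capacity against the weaker digital attacker. The lower bound deteriorates for fine quantizers, and its tabulated values are zero for $q\ge128$. The cell counts in [MH25, Section 8] come from second-order expansions based on [YSP19, HTW16].

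## 3 Preliminaries

### 3.1 Notation

Information is measured in nats unless we write "bit". We denote entropy by $H$, differential entropy by $h$ and variational distance by $d$. The standard Gaussian density is $\varphi$ and its upper tail is $Q$. Binomial probabilities are written $b_r(j)=\binom nj r^j(1-r)^{n-j}$. For $z\ge0$ we define
$$m(z)=2z\varphi(z)+2Q(z),\qquad T(z)=z\varphi(z)+(1-z^2)Q(z).$$
Differentiation gives $m'(z)=-2z^2\varphi(z)$ and $T'(z)=-2zQ(z)$. Hence $m$ decreases from 1 to 0. Since $xQ(x)\le\varphi(x)$, we also have
$$T(z)=\int_z^\infty 2xQ(x)\,dx\le 2Q(z).\tag{1}$$

### 3.2 Key Generation by Linear Hashing

The following result is standard [Mau93, AC93]. We include the argument because our side information is not discrete.

**Lemma 1.** *Let $(A_i,B_i,Z_i)$ be iid with $A_i\in\mathbb F_\ell$, and let $0<R<H(A|Z)-H(A|B)$. There are matrices $\mathbf H$ and $\mathbf G$, the latter with $\lceil nR/\ln\ell\rceil$ rows, such that the following holds as $n\to\infty$. The word $A^n$ can be recovered from $(B^n,\mathbf HA^n)$ with vanishing error probability. Up to a vanishing variational distance, $\mathbf GA^n$ is uniform and independent of $(Z^n,\mathbf HA^n)$.*

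*Proof.* Let $0<4\xi<H(A|Z)-H(A|B)-R$. Draw both matrices uniformly, giving $\mathbf H$ exactly $\lceil n(H(A|B)+2\xi)/\ln\ell\rceil$ rows. By the law of large numbers, with probability tending to one,
$$P(A^n|B^n)\ge e^{-n(H(A|B)+\xi)},\qquad P(A^n|Z^n)\le e^{-n(H(A|Z)-\xi)}.$$
At most $e^{n(H(A|B)+\xi)}$ words satisfy the first inequality. The probability that a wrong one among them has the syndrome of $A^n$ is therefore at most $e^{-n\xi}$. By the second inequality and the leftover hash lemma, $(\mathbf HA^n,\mathbf GA^n)$ is asymptotically uniform and independent of $(Z^n,\mathbf G,\mathbf H)$. Finally, fix matrices for which the sum of error probability and distance is at most its mean. ∎

### 3.3 Zero Leakage Quantization

Let $S$ be the index of the quantization interval containing $X$, and let $p_t=\Pr[S=t]$. The zero leakage helper data $W$ is the value at $X$ of the conditional distribution function of $X$ given $S$ [GSVL16]. It is independent of $S$, and $(S,W)$ determines $X$.

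Let $x_{t,w}$ be the point of interval $t$ with helper data $w$. For a measurement $Y$ with standard Gaussian noise, the output quantizer of [SAS17, MH25] is the maximum a posteriori rule
$$\widetilde S=\arg\max_t\;p_t\,\varphi(Y-x_{t,W}).\tag{2}$$

## 4 The Foil PUF and the Attacker Model

We normalize the noise variance to one and write $\rho=\sigma_P^2/\sigma_N^2>0$ for the SNR. The enrollment values $X_i\sim\mathcal N(0,\rho)$ are iid. The reconstruction values are $Y_i=X_i+N_i$ with independent $N_i\sim\mathcal N(0,1)$. The numerical examples use $\sigma_P=2241$ and $\sigma_N=129$ as in [MH25], so $\rho\approx301.79$.

A general HDA has three parts:

1. A randomized enrollment map takes $X^n$ to a key $K\in\{1,\dots,M\}$ and public helper data $D$.
2. Output quantizers compute $\widetilde S_i=\mathrm{Out}_i(Y_i,D)$. These are arbitrary maps, and $\widetilde S_i=Y_i$ is allowed.
3. A decoder computes $\widehat K=\mathrm{Dec}(\widetilde S^n,D)$.

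Let $0<p_d\le p_a\le1$ and $p_d<1$. Independently of everything else, each cell is in one of three states. The attacker's observation $Z_i$ consists of the state and the following data.

| state | probability | data |
|---|---|---|
| analog | $1-p_a$ | $X_i$ and $\widetilde S_i$ |
| digital | $p_a-p_d$ | $\widetilde S_i$ |
| erased | $p_d$ | none |

The digital attacker is the case $p_a=1$, and the analog attacker is the case $p_a<1$. We denote the set of erased cells by $\mathcal E$.

**Definition 1.** An $(n,M,\varepsilon,\delta)$ HDA satisfies
$$\Pr[\widehat K\ne K]\le\varepsilon,\qquad d\big(P_{KDZ^n},P_K^{unif}P_{DZ^n}\big)\le\delta.$$
The key capacity $C_{key,ana}$ is the supremum of $\liminf\frac1n\ln M$ over sequences of HDAs with $\varepsilon,\delta\to0$ against the analog attacker.

**Remark 1.** In [MH25] an analog cell reveals $S_i$, which together with the public $W_i$ is equivalent to $X_i$. Their HDAs are thus special cases, and $C^q_{key,ana}\le C_{key,ana}$. Definition 1 uses average secrecy. Using $K$ as a one-time pad for a uniform secret gives maximum secrecy with the same $\delta$, so our achievability results hold for both notions.

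## 5 Secret Key Capacity for the Analog Attacker

Throughout this section $p_a<1$, and we put
$$\kappa=1-p_a+p_d,\qquad \eta=p_d/\kappa\in(0,1).$$

### 5.1 Converse

We begin with a bound for every blocklength. Its parameter $r$ will equal $p_d$ for the capacity result and will be smaller in Section 6.

**Lemma 2.** *Let $0<r<1$, $\beta=(1-p_a)/(1-p_d)$ and $\eta_r=r/(r+(1-r)\beta)$. Let $f$ be a probability density with $\eta_rf\le\varphi$, and let $\nu$ be a positive probability density. For $N'\sim f$ independent of $X$, let $\Sigma_j$ be a sum of $j$ independent copies of*
$$\imath=\ln\frac{f(N')}{\nu(X+N')}.$$
*For every $(n,M,\varepsilon,\delta)$ HDA there are numbers $\varepsilon_j,\delta_j\ge0$ with*
$$\sum_{j=0}^n b_r(j)\,\varepsilon_j\le\varepsilon,\qquad \sum_{j=0}^n b_{p_d}(j)\,\delta_j\le\delta,\tag{3}$$
*such that for all $j$ and all real $\gamma$,*
$$\varepsilon_j+\delta_j\ge\Pr[\Sigma_j\le\gamma]-e^\gamma/M.\tag{4}$$

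*Proof.* Let $P_r$ be the law under which the states analog, digital and erased have probabilities $(1-r)\beta$, $(1-r)(1-\beta)$ and $r$. The true law is $P_{p_d}$. Conditioned on $|\mathcal E|=j$, the two laws coincide.

The function $f_0=(\varphi-\eta_rf)/(1-\eta_r)$ is a probability density. Draw $N_i^0\sim f_0$ and $N_i'\sim f$, independently of each other and of everything else. Define a hybrid measurement by
$$Y_i^*=\begin{cases}X_i+N_i^0&\text{if cell $i$ is analog,}\\ Y_i&\text{if cell $i$ is digital,}\\ X_i+N_i'&\text{if cell $i$ is erased.}\end{cases}$$
Under $P_r$ the differences $Y_i^*-X_i$ are iid and independent of $(X^n,K,D)$. Their density is
$$(1-r)\beta f_0+rf+(1-r)(1-\beta)\varphi=\varphi.$$
Let $K^*$ be the result of running the output quantizers and the decoder on the hybrid measurement. Then $P_r[K^*\ne K]\le\varepsilon$. This gives the first part of (3) with $\varepsilon_j=\Pr[K^*\ne K\mid|\mathcal E|=j]$.

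Let $V=(D,Z^n,N_1^0,\dots,N_n^0)$. Let $\delta_j$ be the distance between $P_{KV}$ and $P_K^{unif}P_V$, both computed conditionally on $|\mathcal E|=j$. The $N_i^0$ are independent of $(K,D,Z^n)$, and $|\mathcal E|$ is a function of $Z^n$. Hence $\sum_jb_{p_d}(j)\delta_j$ equals the distance in Definition 1. This gives the second part of (3).

From now on we condition on $|\mathcal E|=j$. For $i\notin\mathcal E$, the symbol $\mathrm{Out}_i(Y_i^*,D)$ is a function of $V$. Let $\pi(k|V)$ be the probability that the decoder outputs $k$ when the $Y_i^*$ with $i\in\mathcal E$ are replaced by independent samples from $\nu$.

Given $(X^n,K,V)$, the actual values $(Y_i^*)_{i\in\mathcal E}$ have density $\prod_{i\in\mathcal E}f(y_i-X_i)$. Let $\mathcal A$ be the event that, at the observed values, this density is at most $e^\gamma\prod_{i\in\mathcal E}\nu(y_i)$. Then $\Pr[\mathcal A]=\Pr[\Sigma_j\le\gamma]$ and
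$$\Pr[K^*=K,\ \mathcal A\mid X^n,K,V]\le\min\{1,e^\gamma\pi(K|V)\}=:\psi(K,V).$$
Consequently $\mathbb E[\psi]\ge\Pr[\Sigma_j\le\gamma]-\varepsilon_j$.

Under $P_K^{unif}P_V$ the mean of $\psi$ is at most $e^\gamma/M$, because $\sum_k\pi(k|V)\le1$. Since $0\le\psi\le1$, the two means differ by at most $\delta_j$. This proves (4). ∎

To make the erased cells uninformative, we choose $f$ by cutting off the top of the Gaussian density. For $z>0$ let $N_z$ be independent of $X$ with density
$$f_z(x)=\frac{\min\{\varphi(x),\varphi(z)\}}{m(z)}.$$
This density satisfies $m(z)f_z\le\varphi$. Direct integration gives its entropy and variance:
$$h(N_z)=\ln\frac{m(z)}{\varphi(z)}+\frac{T(z)}{m(z)},\qquad v_z=1+\frac{2z^3\varphi(z)}{3m(z)}\le1+\frac{z^2}3.\tag{5}$$

**Theorem 2.** *Let $z>0$ satisfy $m(z)\ge\eta$. Then*
$$C_{key,ana}\le\overline C(z):=p_d\,I(X;X+N_z)\le p_d\Big[\tfrac12\ln\big(2\pi e(\rho+v_z)\big)-h(N_z)\Big].\tag{6}$$
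*Moreover, for fixed $\varepsilon,\delta$ with $0<\varepsilon+\delta<1$, every $(n,M,\varepsilon,\delta)$ HDA satisfies*
$$\ln M\le n\overline C(z)-\sqrt{nV_z}\,Q^{-1}(\varepsilon+\delta)+\tfrac12\ln n+\mathcal O(1),\tag{7}$$
*where $V_z=p_d\,\mathbb E[\imath^2]-\overline C(z)^2$ and $\imath$ is the information density of $(X,X+N_z)$.*

*Proof.* Apply Lemma 2 with $r=p_d$, so that $\eta_r=\eta$. Take $f=f_z$ and let $\nu$ be the density of $X+N_z$. Put $\gamma=\ln M-\frac12\ln n$ and average (4) with the weights $b_{p_d}(j)$. This yields
$$\Pr\Big[\sum_{i=1}^nJ_i\imath_i\le\gamma\Big]\le\varepsilon+\delta+n^{-1/2},$$
where the $J_i\sim\mathrm{Bernoulli}(p_d)$ and the copies $\imath_i$ of $\imath$ are all independent.

The summands have mean $\overline C(z)$ and variance $V_z>0$. Their third absolute moments are finite, because $|\ln f_z|$ and $|\ln\nu|$ grow at most quadratically. The Berry–Esseen theorem gives (7), and hence the first inequality in (6). The second holds because the Gaussian distribution maximizes entropy for a given variance. ∎

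**Remark 2.** The bound $\overline C(z)$ never exceeds $\frac{p_d}2\ln(1+\rho)$, the quantizer-independent bound implied by Theorem 1. Indeed, $N_z$ has Fisher information $m(z)^{-1}\int_{|x|>z}x^2\varphi(x)\,dx=1$. De Bruijn's identity and Stam's inequality [Sta59] then give $I(X;X+N_z)\le\frac12\int_0^\rho(1+t)^{-1}dt$.

### 5.2 Achievability

We keep a fine quantizer but publish the less significant digit of each symbol. The key then depends only on well separated points, while the decoder retains a precise measurement.

For $\Delta>0$ and $N\sim\mathcal N(0,1)$ define
$$\Lambda(\Delta)=h(N)-h(N\bmod\Delta).$$

**Theorem 3.** *For every $\Delta>0$,*
$$\sup_qC^q_{key,ana}\ge\underline C(\Delta):=p_d\ln\frac{\sqrt{2\pi e(1+\rho)}}{\Delta}-\kappa\Lambda(\Delta).\tag{8}$$

*Proof.* Put $a=\Delta\sqrt{\rho/(1+\rho)}$ and let $\ell$ be an odd prime. Divide $[-\ell a/2,\ell a/2)$ into $q=\ell^2$ intervals of length $a/\ell$, and extend the outer two to infinity. Write the index as $S=\ell S_1+S_0$ with $S_0,S_1\in\{0,\dots,\ell-1\}$. Let $W$ and $\widetilde S$ be as in Section 3.3.

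We publish $W^n$ and $S_0^n$, and apply Lemma 1 with $A=S_1$, $B=(\widetilde S,S_0,W)$ and attacker variable $(Z,S_0,W)$. Splitting according to the state of the cell gives
$$H(S_1|Z,S_0,W)=p_dH(S_1|S_0,W)+(p_a-p_d)H(S_1|\widetilde S,S_0,W).$$
Since $W$ is independent of $S$, every rate below
$$R_\ell=p_dH(S_1|S_0)-\kappa H(S_1|\widetilde S,S_0,W)\tag{9}$$
is achievable.

This scheme has the code-offset form used in [MH25]. To see this, choose $C$ uniformly from $\ker\mathbf H$ and publish $\ell C+S^n\bmod\ell^2$. The offset reveals $S_0^n$ and $\mathbf HS_1^n$ and nothing else. The message $\mathbf GC$ equals $-\mathbf GS_1^n$ up to a public shift.

We now let $\ell\to\infty$. Write $X/a+\frac12=U+\Theta$ with $U\in\mathbb Z$ and $\Theta\in[0,1)$. Then $H(U)<\infty$. The digit $S_1$ is a clipped shift of $U$, so $H(U|S_1)\to0$.

Let $L$ record whether $X$ lies below, inside or above $[-\ell a/2,\ell a/2)$. Then $H(L)\to0$. Inside this range $S_0=\lfloor\ell\Theta\rfloor$, so $S_0$ is always a function of $(\Theta,L)$. Therefore
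$$H(S_1|S_0)\ge H(S_1|\Theta,L)\ge H(U|\Theta)-H(L)-H(U|S_1)=H(U|\Theta)-o(1).\tag{10}$$

For the second term of (9), let $c_t$ be the midpoint of interval $t$ before extension. The Gaussian densities are bounded and uniformly continuous, and the outer intervals have probability $o(1/\ell)$. Hence, uniformly in $t$ and $w$,
$$(\ell/a)\,p_t\,\varphi(y-x_{t,w})=f_X(c_t)\,\varphi(y-c_t)+o(1).$$
The function $x\mapsto f_X(x)\varphi(y-x)$ is proportional to a Gaussian density centred at $\rho y/(1+\rho)$. By (2), almost surely,
$$\big(U,\;S_0/\ell,\;c_{\widetilde S}\big)\to\big(U,\;\Theta,\;\rho Y/(1+\rho)\big).$$
Mutual information is lower semicontinuous under weak convergence, and $H(U)$ is finite. It follows that
$$H(S_1|\widetilde S,S_0,W)\le H(U|\widetilde S,S_0)\le H(U|\Theta,Y)+o(1).\tag{11}$$

It remains to evaluate the limits. Since $h(\Theta)\le0$,
$$H(U|\Theta)=h(X/a)-h(\Theta)\ge\ln\frac{\sqrt{2\pi e(1+\rho)}}\Delta.$$
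Given $Y$, the variable $X/a$ is Gaussian with variance $\Delta^{-2}$. Its mean does not affect the entropy of its reduction modulo 1. Thus
$$H(U|\Theta,Y)=h(X/a\,|\,Y)-h(\Theta|Y)=\Lambda(\Delta).$$
Inserting (10) and (11) into (9) proves (8). ∎

Both estimates in the next lemma are proved in Appendix A.

**Lemma 3.** *With $\omega=e^{-2\pi^2/\Delta^2}$ and all sums taken over $k\ge1$,*
$$\Lambda(\Delta)\le\pi\sum T(k\Delta/2),\tag{12}$$
$$\Lambda(\Delta)\le\ln\frac{\sqrt{2\pi e}}\Delta+\Big(\sum\omega^{2k^2}\Big)\Big(1+\frac83\Big(\sum\omega^{k^2}\Big)^2\Big).\tag{13}$$

### 5.3 Distance between the Bounds

We can now state the main result.

**Theorem 4.** *Let $\rho>0$ and $0<p_d\le p_a<1$, and let $z$ be the solution of $m(z)=p_d/(1-p_a+p_d)$. With all rates in bit per cell,*
$$\overline C(z)-0.02-\frac{0.23}{1+\rho}\;\le\;\sup_qC^q_{key,ana}\;\le\;C_{key,ana}\;\le\;\overline C(z).$$

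*Proof.* Only the first inequality remains to be shown. We work in nats. For $\eta=m(z)$ define
$$\Psi(\eta)=\eta\,h(N_z)=\eta\ln\frac{\eta}{\varphi(z)}+T(z).$$
This function extends continuously to $[0,1]$, with $\Psi(0)=0$. Subtracting (8) from (6) and using $p_d=\kappa\eta$ gives
$$\overline C(z)-\underline C(\Delta)\le\kappa\,\Gamma_\Delta(\eta)+\frac{\kappa\eta}2\ln\frac{\rho+v_z}{\rho+1},\qquad \Gamma_\Delta(\eta):=\eta\ln\Delta+\Lambda(\Delta)-\Psi(\eta).\tag{14}$$
By (5) and $\kappa\le1$, the second term is at most $z^3\varphi(z)/(3(1+\rho))$. This is largest at $z=\sqrt3$, where it is below $0.155/(1+\rho)$ nat, and hence below $0.23/(1+\rho)$ bit.

We next show that $\Gamma_\Delta$ is convex. The formulas for $m'$ and $T'$ give
$$\Psi'(\eta)=\ln\frac{m(z)}{\varphi(z)}=\ln\Big(2z+\frac{2Q(z)}{\varphi(z)}\Big).$$
The derivative of $z+Q(z)/\varphi(z)$ is $zQ(z)/\varphi(z)>0$, and $z$ decreases as $\eta$ increases. So $\Psi$ is concave and $\Gamma_\Delta$ is convex. It therefore suffices to bound $\Gamma_\Delta$ at the endpoints of an interval.

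We divide the range of $\eta$ at the following points.

| $z$ | 0 | 1 | 1.3 | 1.6 | 2.1 | $\infty$ |
|---|---|---|---|---|---|---|
| $\eta$ | 1 | 0.801252 | 0.639159 | 0.464545 | 0.220460 | 0 |
| $\Psi(\eta)$ | 1.418939 | 1.201357 | 0.997336 | 0.757328 | 0.386807 | 0 |

On each interval we use one value of $\Delta$. The last three columns below are upper bounds. They come from (13) in the first two rows and from (12) in the others.

| range of $z$ | $\Delta$ | $\Lambda(\Delta)$ | $\Gamma_\Delta$ at smaller $z$ | $\Gamma_\Delta$ at larger $z$ |
|---|---|---|---|---|
| 0 to 1 | 3 | 0.33319 | 0.0129 | 0.0122 |
| 1 to 1.3 | 3.5 | 0.21033 | 0.0128 | 0.0138 |
| 1.3 to 1.6 | 4 | 0.12502 | 0.0138 | 0.0117 |
| 1.6 to 2.1 | 4.6 | 0.06017 | 0.0118 | 0.0099 |
| 2.1 to $\infty$ | 5.7 | 0.01263 | 0.0096 | 0.0127 |

Thus for every $\eta$ there is a $\Delta$ with $\Gamma_\Delta(\eta)\le0.0138$ nat, which is less than $0.02$ bit. The claim follows from (14) and Theorem 3. ∎

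When $\eta$ is small, the bounds are also close relative to $p_d$.

**Corollary 1.** *If the solution of $m(z)=\eta$ satisfies $z\ge2$, then*
$$\frac12\ln\frac{\pi e(1+\rho)}{2z^2}-\frac{3.2}{z^2}\le\frac{C_{key,ana}}{p_d}\le\frac12\ln\frac{\pi e(1+\rho+z^2/3)}{2z^2}.$$
*In particular, if $\eta\to0$ and $\rho/\ln(1/\eta)\to\infty$, then*
$$C_{key,ana}=p_d\Big[\frac12\ln\frac{\pi e\,\rho}{4\ln(1/\eta)}+o(1)\Big].$$

*Proof.* We have $m(z)\ge2z\varphi(z)$, so (5) gives $h(N_z)\ge\ln(2z)$. The upper bound follows from (6).

For the lower bound take $\Delta=2z$ in (8). By (12), (1) and $Q(x)\le\varphi(x)/x$,
$$\frac{\Lambda(2z)}\eta\le\frac\pi{z^2}\sum_{k\ge1}\frac{e^{-(k^2-1)z^2/2}}k\le\frac{3.2}{z^2}.$$
Finally, $z^2\sim2\ln(1/\eta)$ as $\eta\to0$. ∎

In this regime, analog access divides the SNR in the bound $\frac{p_d}2\ln(1+\rho)$ by a factor proportional to $\ln(1/\eta)$. The loss per destroyed cell is unbounded.

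**Table 1.** Bounds on the key capacity against the analog attacker in bit per cell, for $\sigma_P=2241$ and $\sigma_N=129$. The columns for [MH25] show the largest tabulated value of each bound in Theorem 1 ($q\le256$).

| $p_d$ | $p_a$ | lower, [MH25] | lower, (8) and (12) | upper, (6) | upper, [MH25] |
|---|---|---|---|---|---|
| 0.10 | 0.20 | 0.327 | **0.349** ($\Delta=5.7$) | **0.352** ($z=2.45$) | 0.410 |
| 0.18 | 0.36 | 0.613 | **0.650** ($\Delta=5.1$) | **0.656** ($z=2.1$) | 0.738 |

The two values of $z$ are admissible because $m(2.45)>0.1114>1/9$ and $m(2.1)>0.2204>9/41$. In both rows the new bounds locate $\sup_qC^q_{key,ana}$ and $C_{key,ana}$ to within 1%. The new upper bound holds for each fixed $q$ as well, although for small $q$ the one in Theorem 1 is smaller.

## 6 Converse and Achievability Bounds for Finite Lengths

Following [MH25], 128 bit security means $M\ge2^{128}$ and $\delta\le2^{-128}$. In this section $p_d=0.18$ and $\rho=(2241/129)^2$. An HDA may ignore cells, so excluding one length excludes all smaller lengths.

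At this security level even a very unlikely event matters, namely that only a few cells are erased. The converses below condition on this event.

### 6.1 Converse Bounds

**Theorem 5.** *Consider an HDA with 128 bit security and $\varepsilon\le10^{-6}$, at the above values of $p_d$ and $\rho$.*

1. *Against the analog attacker with $p_a=0.36$, it has $n\ge901$, whatever its quantizers and helper data.*
2. *Against either attacker, it has $n\ge986$ if its output quantizers take at most 8 values, and $n\ge1192$ if they take at most 4 values.*

*Proof.* For the first part, (3) and (4) imply for every $j$ that
$$\delta\ge b_{p_d}(j)\Big(\Pr[\Sigma_j\le\gamma]-\frac{e^\gamma}M-\frac{\varepsilon}{b_r(j)}\Big).\tag{15}$$
Take $n=900$, $j=35$, $r=0.02$ and $\gamma=86.3$. Let $f=f_z$ with $z=3.05$, which is admissible because $\eta_r<0.0255<m(z)$. Let $\nu$ be the centred Gaussian density with variance $s^2=\rho+v_z$. By (5) we have $300<s^2<305.9$.

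Since $f_z\le1/6.7$,
$$\imath\le\ln\frac{\sqrt{2\pi s^2}}{6.7}+\frac{(X+N_z)^2}{2s^2}.$$
The right-hand side has mean below 2.38. Its variance is $\frac12+(\mathbb E[N_z^4]-3v_z^2)/(4s^4)$. This is below 0.501, because $\mathbb E[N_z^4]\le3/m(z)<120$. A sum of 35 copies thus has mean below 83.3 and variance below 17.6. Cantelli's inequality gives
$$\Pr[\Sigma_{35}\le86.3]\ge\frac{9}{9+17.6}>0.33.$$
Furthermore $e^\gamma/M<0.09$, $b_r(35)>10^{-4}$ and $b_{p_d}(35)>10\cdot2^{-128}$. By (15) we get $\delta>2.3\cdot2^{-128}$, so $n=900$ is impossible.

For the second part, suppose the output quantizers take at most $q$ values, and condition on $|\mathcal E|=j$. The attacker knows $\widetilde S_i$ outside $\mathcal E$. By running the decoder on every completion, she obtains a list of at most $q^j$ keys that contains $\widehat K$.

The set $\mathcal E$ is independent of $(K,\widehat K)$, so the list contains $K$ with probability at least $1-\varepsilon$. It would contain an independent uniform key with probability at most $q^j/M$. Hence
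$$\delta\ge b_{p_d}(j)\big(1-\varepsilon-q^j/M\big).$$
Take $(q,n,j)=(8,985,42)$ or $(4,1191,63)$. In both cases $q^j=2^{126}$ and $b_{p_d}(j)>1.4\cdot2^{-128}$. Thus $\delta>2^{-128}$, which excludes these lengths. ∎

### 6.2 Achievability Bound

**Theorem 6.** *At the above values of $p_d$ and $\rho$, there is an HDA with $n=1274$ cells and equiprobable 2 bit quantization that has $\varepsilon\le10^{-9}$ and 128 bit security for every $p_a\in[p_d,1]$.*

*Proof.* Use the quantizers of Section 3.3 and identify the symbols with $\mathbb F_4$. Let $\mathbf H$ consist of 1274 of the 1365 columns of a parity-check matrix of the quaternary Hamming code with six check symbols. Publish $W^n$ and $\mathbf HS^n$. The key is $K=\mathbf GS^n$ for a matrix $\mathbf G$ with 64 rows.

For fixed $w$, adjacent points $x_{t,w}$ enclose probability $1/4$. Their distance is therefore at least $2\sqrt\rho\,Q^{-1}(3/8)>11.06$. Rule (2) selects the nearest point, so a symbol error has probability at most $2Q(5.53)<3.31\cdot10^{-8}$. The code corrects one error, which gives
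$$\varepsilon\le\binom{1274}2(3.31\cdot10^{-8})^2<10^{-9}.$$

For secrecy, give the attacker $(X_i,Y_i)$ for all $i\notin\mathcal E$. Given these values, the states and $W^n$, the erased symbols are uniform. Let $\mathbf G_{\mathcal E}$ and $\mathbf H_{\mathcal E}$ be the submatrices formed by the erased columns. The key is then exactly uniform given her view and the syndrome, unless
$$\mathbf u\mathbf G_{\mathcal E}+\mathbf v\mathbf H_{\mathcal E}=\mathbf 0\quad\text{for some }\mathbf u\ne\mathbf 0\text{ and some }\mathbf v.$$
Up to scaling there are fewer than $4^{70}/3$ such pairs $(\mathbf u,\mathbf v)$. For uniformly drawn $\mathbf G$, each satisfies the equation with probability $4^{-|\mathcal E|}$. Hence some $\mathbf G$ achieves
$$\delta\le\frac{4^{70}}3\,\mathbb E\big[4^{-|\mathcal E|}\big]=\frac{4^{70}}3\,(0.865)^{1274}<2^{-128}.\qquad∎$$

**Table 2.** Converse (conv.) and achievability (ach.) results on the number of cells for 128 bit security, $\varepsilon=10^{-6}$, $p_d=0.18$ and, for the analog attacker, $p_a=0.36$. The first four rows quote [MH25] for equiprobable quantization. The last row quotes the smallest entries over all quantizers tabulated there.

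| quantization | attacker | conv. [MH25] | conv. Thm. 5 | ach. Thm. 6 | ach. [MH25] |
|---|---|---|---|---|---|
| 2 bit | digital | 606 | **1192** | **1274** | 1399 |
| 2 bit | analog | 417 | **1192** | **1274** | 1399 |
| 3 bit | digital | 459 | **986** | – | 1508 |
| 3 bit | analog | 239 | **986** | – | 1511 |
| any | analog | 179 | **901** | **1274** | 1355 |

The new entries involve no asymptotic approximation. They show that most of the earlier gap lay on the converse side. We give no separate construction for 3 bit quantization.

## 7 Summary and Outlook

For the Gaussian foil model with independent erasures, exact access to some cells limits the key as if the erased cells were noisier than they are. The resulting converse is within $0.02+0.23/(1+\mathrm{SNR})$ bit per cell of a rate achieved with fine equidistant quantizers and zero leakage helper data. At the parameters of [MH25], no other HDA can improve on this asymptotic rate by more than 1%.

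The exact capacity remains open, as does the smallest number of cells between 901 and 1274. Our finite length converses rely on the randomness of the number of erasures. They do not carry over to an attacker who always destroys a fixed number of cells. We have also not treated an attacker who chooses where to drill after reading the helper data.

## A Proof of Lemma 3

**Proof of (12).** The density of $N\bmod\Delta$ is $\sum_{k\in\mathbb Z}\varphi(x+k\Delta)$. Put
$$B(x)=\mathbb E\ln\big(1+e^{-2xN-2x^2}\big).$$
For nonnegative $a_k$ we have $\ln(1+\sum a_k)\le\sum\ln(1+a_k)$. Together with the symmetry of $N$, this gives
$$\Lambda(\Delta)=\mathbb E\ln\Big(1+\sum_{k\ne0}\frac{\varphi(N+k\Delta)}{\varphi(N)}\Big)\le2\sum_{k\ge1}B(k\Delta/2).$$
It remains to show $B(x)\le\frac\pi2T(x)$ for $x>0$.

We use the Mellin transform $\int_0^\infty y^{-u-1}\ln(1+y)\,dy=\pi/(u\sin\pi u)$, valid for $0<\operatorname{Re}u<1$. Inverting it on the line $u=\frac12+it$ yields
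$$\ln(1+y)=\frac12\int_{\mathbb R}\frac{y^u}{u\cosh\pi t}\,dt.$$
Write $c=u(1-u)=\frac14+t^2$. Then $\mathbb E[e^{-u(2xN+2x^2)}]=e^{-2cx^2}$ and $\operatorname{Re}(1/u)=1/(2c)$. By Fubini's theorem and $\cosh\pi t\ge1+4t^2=4c$,
$$B(x)=\frac14\int_{\mathbb R}\frac{e^{-2cx^2}}{c\cosh\pi t}\,dt\le\frac{I_2(x)}{16},\qquad I_k(x):=\int_{\mathbb R}c^{-k}e^{-2cx^2}dt.$$
We have $I_0(x)=\pi\varphi(x)/x$, $I_k'(x)=-4xI_{k-1}(x)$ and $I_k(\infty)=0$. Integrating once gives $I_1=4\pi Q$. Integrating again and using (1) gives $I_2=8\pi T$. Hence $B\le\frac\pi2T$. ∎

**Proof of (13).** By Poisson summation, $N\bmod\Delta$ has density $(1+g(x))/\Delta$, where
$$g(x)=2\sum_{k\ge1}\omega^{k^2}\cos(2\pi kx/\Delta).$$
Writing $\langle\cdot\rangle$ for the average over one period, we obtain
$$\Lambda(\Delta)=\ln\frac{\sqrt{2\pi e}}\Delta+\big\langle(1+g)\ln(1+g)\big\rangle.$$
For every $y\ge-1$,
$$(1+y)\ln(1+y)\le y+\frac{y^2}2-\frac{y^3}6+\frac{y^4}3.$$
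For $y\ge0$ this follows from Taylor's theorem, since the fourth derivative of the left-hand side is at most 2. For $y<0$ the remainder after the cubic term is $\sum_{k\ge4}|y|^k/(k(k-1))\le y^4/3$.

Now $\langle g\rangle=0$ and $\langle g^2\rangle=2\sum\omega^{2k^2}$. Also $\langle g^3\rangle\ge0$, because all Fourier coefficients of $g$ are nonnegative. Finally, $\langle g^4\rangle\le\langle g^2\rangle\big(2\sum\omega^{k^2}\big)^2$. Substituting these four facts gives (13). ∎
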